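\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Res}{\mathcal R}
\newcommand{\one}{\bm 1_N}
\newcommand{\zero}{\bm 0_N}

\begin{document}

\title{\LARGE \bf A Sharp Global Alternative for Opinion Dynamics\\
with Biased Assimilation on Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the biased assimilation model of opinion dynamics on strongly connected directed networks, with arbitrary positive bias parameters. Xia, Ye, Liu, Cao and Sun proved that the two extreme consensus states are locally exponentially stable and that the neutral consensus is unstable. A global result is proved here under the same hypotheses. For almost every initial state, either the network converges to an extreme consensus, or some opinion has upper limit at least $\theta_0=0.782\ldots$ and some opinion has lower limit at most $1-\theta_0$. The constant $\theta_0$ is best possible. For individuals whose opinions converge or who have no self-weight, the optimal threshold is found for each bias below one. If the unbiased dynamics has mixing time $T$ and no bias exceeds $1/(20T)$, then every interior trajectory converges to an extreme or the neutral consensus, almost always to an extreme one, and the order $1/T$ is optimal. Finally, the convergence conjecture of Xia et al.\ is disproved for every common bias $b>0$. For $b<1$ it fails on an open set of networks and initial states.
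\end{abstract}

\section{Introduction}

Models of opinion formation seek to explain how simple rules of interpersonal influence produce agreement or division in a group. In the DeGroot model \cite{De74}, opinions are averaged repeatedly, and a strongly connected aperiodic network always reaches consensus. Disagreement can survive if individuals stay attached to their initial views \cite{FrJo90} or ignore distant ones \cite{HeKr02}; see \cite{PrTe17} for a survey. None of these three mechanisms enlarges the range of the opinions.

Biased assimilation, the tendency to give more credit to evidence that agrees with one's current view \cite{LoRoLe79}, can enlarge it. Dandekar, Goel and Lee \cite{DaGoLe13} built this effect into the DeGroot model through an exponent $b_i$ for each individual. They determined the limits of symmetric initial states on two-island networks. Chen et al.\ \cite{Ch19} proved that opinions which all start on one side of $\frac12$ converge to the extreme on that side, and they analyzed interior equilibria on complete, star and cycle graphs. Wang et al.\ \cite{Wa22} extended the model to signed networks.

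The closest work is that of Xia, Ye, Liu, Cao and Sun \cite{Xi20}. Their Theorem~1 states that, on every strongly connected network with all $b_i>0$, the extreme consensus states are locally exponentially stable and the neutral consensus is unstable. They also studied the stability of polarized states with entries $0$ and $1$, and conjectured that the biased dynamics converges whenever the DeGroot dynamics does. These results do not say where a trajectory goes when the initial opinions lie on both sides of $\frac12$ in a general network. In particular, they leave open whether a small bias can sustain a small, stable disagreement.

We show that it cannot. Under the hypotheses of \cite[Theorem~1]{Xi20}, almost every trajectory that avoids extreme consensus has an opinion that exceeds $0.782$ infinitely often, and an opinion that falls below $0.218$ infinitely often. We find the best constant, and its dependence on the bias for convergent trajectories. We then give a condition, optimal up to a constant factor, under which the three equilibria of that theorem attract all interior trajectories of a directed network. Lastly, we disprove the conjecture.

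The proofs use the fact that the update preserves order. Statements about almost every trajectory of such systems go back to Hirsch \cite{Hi85}, and to Pol\'a\v{c}ik and Tere\v{s}\v{c}\'ak \cite{PoTe92} for maps. Those theorems do not locate the limit sets, and we do not use them. We compare a perturbation of the state with a rescaling of the state, an idea from Krasnosel'skii's theory of positive operators \cite{Kr64}. The main new step is a family of comparison functions that makes this work along trajectories which need not converge.

Section~\ref{model} describes the model and the thresholds. The results are stated in Section~\ref{result} and proved in Section~\ref{analysis}. Section~\ref{numerics} gives numerical values, and Section~\ref{conclusion} lists open questions.

{\it Notation:} $\zero$ and $\one$ are the vectors of zeros and of ones, and $\Omega=(0,1)^N$. Inequalities between vectors or matrices are entrywise. The spectral radius is $\rho(\cdot)$. ``Almost every'' refers to Lebesgue measure.

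\section{The Model for Opinion Dynamics with Biased Assimilation}\label{model}

There are $N\ge2$ individuals, or agents, and a nonnegative weight matrix $W=(w_{ij})$. For $j\ne i$, the directed graph $\mathbb G$ has an edge from $j$ to $i$ when $w_{ij}>0$. The self-weights $w_{ii}\ge0$ are arbitrary. We assume $d_i=\sum_{j\ne i}w_{ij}>0$, as is the case when $\mathbb G$ is strongly connected. Put $\omega_i=w_{ii}/d_i$, and let $P$ be the stochastic matrix with $p_{ii}=0$ and $p_{ij}=w_{ij}/d_i$ for $j\neq i$.

Agent $i$ has bias $b_i>0$ and opinion $x_i(k)$, and hears the average $m_i(k)=\sum_jp_{ij}x_j(k)$. The model of \cite{DaGoLe13,Xi20} is
\begin{equation}\label{sys}
x_i(k+1)=f_i\big(x_i(k),m_i(k)\big),
\end{equation}
where, omitting the index $i$,
\[
f(x,m)=\frac{\omega x+x^bm}{\omega+x^bm+(1-x)^b(1-m)}.
\]
The system is smooth on $\Omega$, leaves $\Omega$ invariant, and commutes with the reflection $x\mapsto\one-x$. Initial states are always taken in $\Omega$. Setting all biases to zero gives the DeGroot model $x(k+1)=Ax(k)$, where
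\[
(Ax)_i=\frac{\omega_ix_i+m_i}{\omega_i+1}.
\]
As in \cite{Xi20}, we call $\zero$ and $\one$ the extreme consensus states and $\frac12\one$ the neutral consensus. A bias $b<1$ is called weak.

\subsection{The Bias Parameter and the Thresholds}

Write $a=1-b$, and let $r=x/(1-x)$ be the odds of the opinion $x$. Whatever the self-weight, $f(x,m)=x$ holds if and only if
\begin{equation}\label{phi}
m=\varphi(x)\triangleq\frac{r^a}{1+r^a};
\end{equation}
see also \cite[Lemma~1]{Ch19}. Thus $\varphi(x)$ is the outside support needed to keep the opinion at $x$. For weak bias,
\begin{equation}\label{elast}
\frac{x\varphi'(x)}{\varphi(x)}=\frac{a(1+r)}{1+r^a}.
\end{equation}
The function $1+r^a-a(1+r)$ is concave, positive at $0$, and tends to $-\infty$. It therefore has a unique positive root $R_b$. The ratio \eqref{elast} is less than one for $r<R_b$ and greater than one for $r>R_b$. Below the root, an agent at equilibrium answers a relative change in what it hears with a larger relative change of its own.

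Let $R=3.591\ldots$ be the solution of $R\log R=1+R$, and set
\[
\theta_0=\frac R{1+R}=0.782\ldots
\]
For $0<b<1$ define
\[
\theta(b)=\frac{R_b}{1+R_b},\qquad
\underline\theta(b)=\max\{\theta_0,\,1-(1-b)^{1/b}\}.
\]
For $b\ge1$ put $\theta(b)=\underline\theta(b)=1$. Inequality \eqref{Delta} below shows that $R_b>R$, so $\theta(b)>\theta_0$. For fixed $r>R$ and small $b$,
\[
1+r^a-a(1+r)=b(1+r-r\log r)+O(b^2)<0.
\]
Hence $\theta(b)\to\theta_0$ as $b\to0$.

\section{Main Results}\label{result}

\subsection{Extreme Consensus or Wide Disagreement}

We begin with the global form of \cite[Theorem~1]{Xi20}.

\begin{theorem}\label{thm:main}
Suppose that $\mathbb G$ is strongly connected and $b_i>0$ for all $i$. For almost every $x(0)\in\Omega$, one of the following holds for the system \eqref{sys}.
\begin{enumerate}
\item $x(k)$ converges exponentially to $\zero$ or to $\one$.
\item There are agents $i$ and $j$, possibly equal, with
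\begin{equation}\label{alt}
\limsup_{k\to\infty}x_i(k)\ge\theta_i,\quad
\liminf_{k\to\infty}x_j(k)\le1-\theta_j.
\end{equation}
\end{enumerate}
Here $\theta_l=\theta(b_l)$ if $w_{ll}=0$ or $x_l(k)$ converges, and $\theta_l=\underline\theta(b_l)$ otherwise. In all cases $\theta_l\ge\theta_0$.
\end{theorem}

Instability of the neutral consensus says that some nearby trajectories leave some small neighborhood. Theorem~\ref{thm:main} says that, for every $c<\theta_0$, almost all trajectories are outside $[1-c,c]^N$ infinitely often. This box does not shrink as the biases tend to zero or as the network grows. In social terms, an arbitrarily small bias rules out lasting moderation of the whole group, and it also rules out a lasting division in which only one side holds strong views.

The thresholds are attained already on undirected networks.

\begin{theorem}\label{thm:sharp}
Let $0<b<1$ and $\epsilon>0$. For any prescribed self-weights, there is a connected undirected network of four agents with common bias $b$ that has a locally exponentially stable equilibrium $x^*\in\Omega$ with $\max_ix_i^*<\theta(b)+\epsilon$.
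\end{theorem}

An open set of initial states converges to $x^*$. So $\theta(b)$ cannot be increased in Theorem~\ref{thm:main} for any weak bias. Letting $b\to0$ shows that $\theta_0$ cannot be increased either.

\begin{remark}
Dandekar et al.\ \cite{DaGoLe13} showed that symmetric initial states on two-island networks can converge to a state with values $\hat x$ and $1-\hat x$. By Theorem~\ref{thm:main}, such a state attracts only a null set whenever $\frac12\le\hat x<\theta(b)$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses strong connectivity only through $d_i>0$. It is not claimed that the two levels in \eqref{alt} are approached at the same times, nor that $\underline\theta(b)$ is optimal for a given $b$.
\end{remark}

\subsection{Global Convergence for Small Bias}

In the simulations of \cite{Xi20}, extreme consensus became more frequent as the biases decreased. The next result explains this. For a stochastic matrix $B$, let $\tau(B)=\frac12\max_{i,j}\sum_l|B_{il}-B_{jl}|$. When $A$ is irreducible and aperiodic, its mixing time
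\[
T=\min\{t\ge1:\tau(A^t)\le1/10\}
\]
is finite.

\begin{theorem}\label{thm:small}
Suppose that $\mathbb G$ is strongly connected, $A$ is aperiodic, and $0<b_i\le1/(20T)$ for all $i$. Then every trajectory in $\Omega$ converges exponentially to $\zero$, $\one$ or $\frac12\one$. The three regions of attraction have measures $\frac12$, $\frac12$ and $0$.

Conversely, for every sufficiently small $b>0$ there is a connected aperiodic network with common bias $b\le13/T$ that has a locally exponentially stable equilibrium which is not a consensus.
\end{theorem}

The condition involves the network only through $T$. Neither symmetry of the weights nor equality of the biases is required.

\subsection{Persistent Oscillations}

The conjecture in \cite[Section~III]{Xi20} asserts that, for a given network and initial state, convergence of the DeGroot model implies convergence of \eqref{sys} with positive biases.

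\begin{theorem}\label{thm:osc}
The conjecture is false for every common bias $b>0$. More precisely:
\begin{enumerate}
\item Let $0<b<1$. There are $N$ and an $N\times N$ matrix $W$ with positive entries such that \eqref{sys}, with common bias $b$, has a locally exponentially stable orbit in $\Omega$ of minimal period six. Such an orbit persists under all small changes of the weights and biases.
\item Let $b\ge1$. Take the directed cycle on four agents, with common bias $b$, unit edge weights and a common self-weight $\omega>0$. No trajectory starting at $(x_1,x_2,1-x_1,1-x_2)\in\Omega$ converges, unless $x_1=x_2=\frac12$.
\end{enumerate}
In both cases the DeGroot model converges from every initial state.
\end{theorem}

By item 1), a weakly biased group can oscillate forever, from an open set of initial states, even though everyone listens to everyone. The upper and lower limits in \eqref{alt} therefore cannot be assumed to be limits. The initial states in item 2) form a null set.

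\section{Analyses}\label{analysis}

We first linearize the update of one agent. Let $x^+=f(x,m)$ have odds $r^+$. Then $r^+=g_1/g_0$, where
\begin{align*}
g_1&=\omega x+x^bm,\\
g_0&=\omega(1-x)+(1-x)^b(1-m).
\end{align*}
Define $\alpha,\gamma\in(0,1]$ by
\[
\alpha=\frac{x^bm}{g_1},\qquad\gamma=\frac{(1-x)^b(1-m)}{g_0}.
\]
We have
\begin{equation}\label{ident}
r^+(1-\alpha)=r(1-\gamma),
\end{equation}
since both sides equal $\omega x/g_0$. With $y=\log r$ and $y^+=\log r^+$, differentiation gives
\begin{align}
\lambda&\triangleq\frac{\partial y^+}{\partial y}=1-a\big((1-x)\alpha+x\gamma\big),\label{lam}\\
\nu&\triangleq m\frac{\partial y^+}{\partial m}
=m\Big(\frac{x^b}{g_1}+\frac{(1-x)^b}{g_0}\Big)\nonumber\\
&=\alpha(1+r^+r^{-b}).\label{nu}
\end{align}
Thus $\lambda\ge\min\{b,1\}$ and $\nu\ge\alpha>0$, so $f$ is strictly increasing in both arguments. If $\omega=0$, then $\alpha=\gamma=1$ and
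\begin{equation}\label{logit}
y^+=by+\log\frac m{1-m}.
\end{equation}

The first lemma is due to Chen et al.\ \cite[Theorem~1 and Proposition~1]{Ch19}. We include a short proof.

\begin{lemma}\label{lm:side}
If $\max_ix_i(k)<\frac12$ for some $k$, then $x(k)\to\zero$ exponentially. If $\min_ix_i(k)>\frac12$ for some $k$, then $x(k)\to\one$ exponentially.
\end{lemma}

{\it Proof:} Let $c=\max_ix_i(k)<\frac12$. Then $x_i(k+1)\le f_i(c,c)$, and the odds of $f_i(c,c)$ are
\[
\frac c{1-c}\cdot\frac{\omega_i+c^{b_i}}{\omega_i+(1-c)^{b_i}}.
\]
The second factor is less than one and increases with $c$. So the largest odds decrease geometrically. The other statement follows by reflection. \hfill$\Box$

Next we measure the response to a common shift of all initial opinions. Let
\[
v_i(k)=\sum_j\frac{\partial x_i(k)}{\partial x_j(0)},\qquad
z_i(k)=\frac{v_i(k)}{x_i(k)(1-x_i(k))}.
\]
These quantities are positive. The chain rule gives
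\begin{equation}\label{var}
z_i(k+1)=\lambda_iz_i+\nu_i\frac{\sum_jp_{ij}v_j}{\sum_jp_{ij}x_j},
\end{equation}
where the right side is evaluated at time $k$. Note also that
\begin{equation}\label{rel}
v_i/x_i=z_i/(1+r_i).
\end{equation}

\begin{lemma}\label{lm:fatou}
For almost every $x(0)\in\Omega$, we have $\liminf_k\sum_iv_i(k)<\infty$.
\end{lemma}

{\it Proof:} The opinion $x_i(k)$ lies in $(0,1)$ and is nondecreasing in $x_j(0)$. Integrating first in $x_j(0)$ shows that $\partial x_i(k)/\partial x_j(0)$ has integral at most one over $\Omega$. Hence $\int_\Omega\sum_iv_i(k)\le N^2$ for every $k$, and Fatou's lemma applies. \hfill$\Box$

We will show that $\sum_iv_i(k)\to\infty$ on trajectories that stay below the thresholds without tending to $\zero$. For a function $V$ of the odds, define its residual at a given update by
\[
\Res[V]=\lambda V(r)+\nu-V(r^+).
\]
In view of \eqref{var} and \eqref{rel}, we look for functions with $\Res[V]\ge0$ and $V(r)>1+r$. For $0<b<1$, put $\psi=1-r^{-b}$ and
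\[
U_0=1+r,\quad U_1=\frac{1+r^a}a,\quad U_2=\frac{(1+r)^a}a.
\]
Also put
\[
\Lambda=\frac{U_0(R)+RU_1(R)}{1+R},\qquad U_3=\frac{U_0+RU_1}\Lambda.
\]

\begin{lemma}\label{lm:barrier}
Let $0<b<1$, $\omega\ge0$ and $x,m\in(0,1)$.
\begin{enumerate}
\item $\Res[U_1]\ge(\alpha-\gamma)x\psi$. Moreover, $U_1(r)>1+r$ for $0\le r<R_b$.
\item $\Res[U_2]\ge0$. Moreover, $U_2(r)>1+r$ whenever $r/(1+r)<1-a^{1/b}$.
\item $\Res[U_3]\ge0$ if $r^+\le R$. Moreover, $U_3(r)>1+r$ for $0\le r<R$.
\end{enumerate}
\end{lemma}

{\it Proof:} By \eqref{ident}, $r^+-r=\alpha r^+-\gamma r$. Substituting \eqref{lam} and \eqref{nu} gives
\begin{equation}\label{res0}
\Res[U_0]=b(\alpha+\gamma r)-\alpha r^+\psi.
\end{equation}

1) By concavity, $U_1(r^+)-U_1(r)\le r^{-b}(\alpha r^+-\gamma r)$. Therefore
\begin{align*}
\Res[U_1]&\ge\alpha+\gamma r^a-(1+r^a)\big((1-x)\alpha+x\gamma\big)\\
&=(\alpha-\gamma)\big(x-r^a(1-x)\big)=(\alpha-\gamma)x\psi.
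\end{align*}
The second claim follows from the definition of $R_b$.

2) Let $q=(1+r^+)/(1+r)$. By \eqref{ident} and \eqref{lam}, $\lambda=b+a(1-\alpha)q$. Hence
\begin{align*}
\Res[U_2]={}&U_2(r)(b+aq-q^a)\\
&+\alpha\Big(1+\frac{r^+}{r^b}-\frac{1+r^+}{(1+r)^b}\Big).
\end{align*}
The first term is nonnegative by the weighted arithmetic--geometric mean inequality. The second is nonnegative because $(1+r)^b\ge\max\{1,r^b\}$. Finally, $U_2(r)>1+r$ is equivalent to $(1+r)^{-b}>a$, which is the stated condition.

3) The function $U_3$ is concave and $U_3(R)=1+R$. Also $U_3(0)>1$, because
\[
\Lambda=1+\frac Ra\cdot\frac{1+R^a}{1+R}<1+\frac Ra.
\]
This proves the second claim.

Let $L=\log R$, so that $RL=1+R$, $\theta_0L=1$ and $L<3$. Using $e^{-t}-1+t\ge t^2/2-t^3/6$, we obtain
\begin{align}
\Delta&\triangleq\Lambda-1-R=\theta_0\big(U_1(R)-1-R\big)\nonumber\\
&=\frac{\theta_0R}a\big(e^{-bL}-1+bL\big)\nonumber\\
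&\ge\frac{(1+R)b^2}2\cdot\frac{1-bL/3}{1-b}\ge2b^2.\label{Delta}
\end{align}
Now $\Lambda\Res[U_3]=\Res[U_0]+R\,\Res[U_1]+\Delta\nu$. By \eqref{res0}, item 1) and $\nu\ge\alpha$,
\begin{equation}\label{res3}
\Lambda\Res[U_3]\ge\alpha(b+\Delta-r^+\psi)+b\gamma r+R(\alpha-\gamma)x\psi.
\end{equation}

Suppose first that $r\ge1$. The tangent to the logarithm at $R$ gives $\log r\le(1+r)/R$, so
\[
0\le R\psi\le Rb\log r\le b(1+r).
\]
Since $r^+\le R$, the right side of \eqref{res3} is at least
\[
\alpha\big(b-R\psi(1-x)\big)+\gamma(br-R\psi x).
\]
Both brackets are nonnegative, as $1-x=1/(1+r)$ and $x=r/(1+r)$.

Suppose next that $r<1$, so that $\psi<0$. If $\alpha\le\gamma$, every term on the right of \eqref{res3} is nonnegative. If $\alpha>\gamma$, then \eqref{ident} gives $r^+\ge r$. Using also $x\le r$, we get
\[
\Lambda\Res[U_3]\ge\alpha\big(b+\Delta-(R-1)r|\psi|\big).
\]
Write $r=e^{-t}$ with $t>0$. Comparing power series gives $e^{bt}-1\le bt+b^2(e^t-1-t)$. Hence
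\[
r|\psi|\le(b-b^2)te^{-t}+b^2\le\frac{b-b^2}e+b^2.
\]
Since $R-1<e<3$, we conclude that $(R-1)r|\psi|\le b+2b^2\le b+\Delta$. \hfill$\Box$

{\it Proof of Theorem~\ref{thm:main}:}
Consider a trajectory that does not converge to $\zero$ and satisfies $\limsup_kx_i(k)<\theta_i$ for every $i$. We show that $\sum_iv_i(k)\to\infty$. By Lemma~\ref{lm:fatou}, the initial states of such trajectories then lie in a null set. Reflection gives the corresponding statement for $\one$, and Lemma~\ref{lm:side} gives the exponential rate in item 1). This will prove the theorem.

Choose $c\in(0,1)$ and $k_0$ such that $x_i(k)\le c$ for all $i$ and all $k\ge k_0$. At these times $m_i\le c$, and so
\begin{equation}\label{gam}
g_0\ge(1-c)^{b+1},\qquad
\gamma\ge\gamma_0\triangleq\frac{(1-c)^{b+1}}{1+\omega}
\end{equation}
for each agent, with its own $b$ and $\omega$.

{\it Step 1: comparison functions.} After increasing $k_0$, there are $\eta>0$ and functions $V_i$, bounded on $[0,c/(1-c)]$, such that
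\begin{equation}\label{bar}
\Res[V_i]\ge0,\qquad V_i(r_i)\ge(1+\eta)(1+r_i)
\end{equation}
along the trajectory for $k\ge k_0$. We choose them as follows.

If $b_i\ge1$, then $\lambda_i\ge1$, and the constant $V_i=2/(1-c)$ works. Let $b_i<1$. If $\limsup_kx_i(k)<\underline\theta(b_i)$, take $U_2$ or $U_3$, according to which term attains the maximum defining $\underline\theta(b_i)$. If $\omega_i=0$, then $\alpha=\gamma$, and we take $U_1$. In these cases \eqref{bar} follows from Lemma~\ref{lm:barrier} and compactness.

In the remaining case, $x_i(k)$ has a limit in $[\underline\theta(b_i),\theta(b_i))$. Then $r^+/r\to1$, so $\alpha-\gamma\to0$ by \eqref{ident}. Hence $\Res[U_1]\ge-o(1)$ and $\nu\ge\gamma_0-o(1)$. For $0<\delta<1$,
\[
\Res[(1-\delta)U_1]=(1-\delta)\Res[U_1]+\delta\nu
\]
is therefore eventually positive. We take $V_i=(1-\delta)U_1$ with $\delta$ small.

{\it Step 2: a first lower bound.} Choose $\kappa_0>0$ such that $z_i\ge\kappa_0V_i(r_i)$ for all $i$ at time $k_0$. If these inequalities hold at some time $k\ge k_0$, then $v_j\ge\kappa_0x_j$ for all $j$, by \eqref{rel} and \eqref{bar}. Then \eqref{var} gives
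\[
z_i(k+1)\ge\kappa_0\big(\lambda_iV_i(r_i)+\nu_i\big)\ge\kappa_0V_i(r_i^+).
\]
So they hold for all $k\ge k_0$. In particular, the property
\begin{equation}\label{H}
\liminf_{k\to\infty}\big(v_i(k)-\kappa x_i(k)\big)\ge0\quad\text{for all }i
\end{equation}
holds with $\kappa=\kappa_0$.

{\it Step 3: improving the bound.} We claim that if \eqref{H} holds for some $\kappa>0$, then it holds for $(1+\eta)\kappa$. Otherwise there are an agent $i$, a number $\delta>0$ and times $k_n\to\infty$ with
\begin{equation}\label{contra}
v_i(k_n)\le(1+\eta)\kappa x_i(k_n)-\delta.
\end{equation}
We omit the index $i$ from now on. Since $v>0$, the opinions $x(k_n)$ are bounded away from zero. By \eqref{gam},
\[
r^+\le\frac{\omega x+x^b}{(1-c)^{b+1}},
\]
and the right side tends to zero with $x$. By induction on $l$, the opinions $x(k_n-l)$ are bounded away from zero for each fixed $l$. Passing to a diagonal subsequence, we may assume that for every $l\ge0$
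\[
r(k_n-l)\to\bar r_l\in\Big(0,\frac c{1-c}\Big],\qquad
\alpha(k_n-l)\to\bar\alpha_l.
\]
From \eqref{ident} and \eqref{gam},
\[
\bar r_{l-1}(1-\bar\alpha_l)\le\bar r_l(1-\gamma_0),\qquad l\ge1.
\]
If $\bar\alpha_l\to0$, then $\bar r_l$ would eventually grow geometrically, which is impossible. Hence
\begin{equation}\label{div}
\sum_{l\ge1}\bar\alpha_l=\infty.
\end{equation}

Fix $l\ge1$ and let $k=k_n-l$. By \eqref{nu}, $\nu/m\le(1+1/r^+)/g_0$, which stays bounded as $n\to\infty$. By \eqref{H}, $\sum_jp_{ij}v_j\ge\kappa m-o(1)$. So \eqref{var} yields
\begin{equation}\label{step}
z(k+1)\ge\lambda z(k)+\kappa\nu-o(1)\qquad(n\to\infty).
\end{equation}

Suppose that $b\ge1$. Then $\lambda\ge1$ and $\nu\ge\alpha$. Summing \eqref{step} over $l=1,\dots,M$ gives $\liminf_nz(k_n)\ge\kappa\sum_{l=1}^M\bar\alpha_l$ for every $M$. By \eqref{div}, $z(k_n)\to\infty$. This contradicts \eqref{contra}, by which $z(k_n)\le(1+\eta)\kappa/(1-c)$.

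Suppose that $b<1$, and put $E(k)=\max\{0,\kappa V(r(k))-z(k)\}$. This is bounded by a constant $C$. By \eqref{bar} and \eqref{step}, $E(k+1)\le\lambda E(k)+o(1)$ at each of the times $k=k_n-l$. Also $0<\lambda\le1-a(1-c)\alpha$ by \eqref{lam}. Thus, for every $M$,
\[
\limsup_nE(k_n)\le C\prod_{l=1}^M\big(1-a(1-c)\bar\alpha_l\big).
\]
By \eqref{div}, $E(k_n)\to0$. Hence $z\ge(1+\eta)\kappa(1+r)-o(1)$ at the times $k_n$. Multiplying by $x(1-x)$ contradicts \eqref{contra}. The claim is proved.

By Steps 2 and 3, \eqref{H} holds for arbitrarily large $\kappa$. By Lemma~\ref{lm:side}, $\max_ix_i(k)\ge\frac12$ for every $k$. Therefore $\sum_iv_i(k)\to\infty$. \hfill$\Box$

The following network is used in all the remaining proofs. Let $0<b<1$ and $0<\zeta<\frac12<\xi<1$. Since $\zeta<\varphi(\zeta)<\varphi(\xi)<\xi$, the numbers
\[
p=\frac{\xi-\varphi(\xi)}{\xi-\zeta},\qquad p'=\frac{\varphi(\zeta)-\zeta}{\xi-\zeta}
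\]
lie in $(0,1)$. The \emph{two-camp network} is the undirected four-cycle with common bias $b$, arbitrary self-weights, and
\[
w_{13}=w_{24}=1,\quad w_{12}=\frac{1-p}p,\quad w_{34}=\frac{1-p'}{p'}.
\]

\begin{lemma}\label{lm:camp}
The state $x^*=(\xi,\xi,\zeta,\zeta)$ is an equilibrium of the two-camp network. Its Jacobian has spectral radius less than one if, for some $\delta>0$,
\begin{equation}\label{camp}
1-p+p\delta<\varphi'(\xi),\qquad 1-p'+p'/\delta<\varphi'(\zeta).
\end{equation}
This is the case when $\zeta=1-\xi$ and $\varphi'(\xi)>1$.
\end{lemma}

{\it Proof:} The choice of $p$ and $p'$ gives $m_i=\varphi(x_i^*)$ for all $i$, so $x^*$ is an equilibrium by \eqref{phi}. Differentiating $f(x,\varphi(x))=x$ gives $\partial_xf+\varphi'\partial_mf=1$. The Jacobian $J$ is nonnegative, and therefore satisfies
\[
(Ju)_i=u_i+\partial_mf_i\cdot\big((Pu)_i-\varphi'(x_i^*)u_i\big).
\]
For $u=(1,1,\delta,\delta)$, condition \eqref{camp} gives $(Ju)_i<u_i$ for all $i$. Hence $\rho(J)<1$. For the last claim, take $\delta=1$ and use $\varphi'(1-\xi)=\varphi'(\xi)$. \hfill$\Box$

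{\it Proof of Theorem~\ref{thm:sharp}:}
Choose $\xi<1$ with $\theta(b)<\xi<\theta(b)+\epsilon$. By \eqref{elast}, $\varphi(\xi)/\xi<\varphi'(\xi)$. Fix $\delta>0$ with $\varphi(\xi)/\xi+\delta<\varphi'(\xi)$. As $\zeta\to0$, we have $1-p\to\varphi(\xi)/\xi$ and $\varphi'(\zeta)\to\infty$. So \eqref{camp} holds for small $\zeta$, and Lemma~\ref{lm:camp} applies. \hfill$\Box$

{\it Proof of Theorem~\ref{thm:small}:}
Let $\beta=\max_ib_i$, and consider a trajectory that converges to neither extreme consensus. By Lemma~\ref{lm:side}, $\min_ix_i(k)\le\frac12\le\max_ix_i(k)$ for all $k$. We first confine the trajectory to a box, and then show that it contracts there.

Set
\begin{align*}
L_0(k)&=-\log\min_ix_i(k),\\
L_1(k)&=-\log\min_i(1-x_i(k)).
\end{align*}
Both are at least $\log2$. The denominator of $f_i$ is at most $\omega_i+1$, so $f_i(x_i,m_i)\ge x_i^{b_i}(Ax)_i$. Thus
\[
x(k+1)\ge e^{-\beta L_0(k)}Ax(k),
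\]
and in particular $L_0(k+1)\le(1+\beta)L_0(k)$. Iterating, and using $(1+\beta)^T-1<0.1$, we obtain
\[
x(k+T)\ge e^{-0.1L_0(k)}A^Tx(k).
\]
Here and below $A^T$ is the $T$th power of $A$. The same estimate holds for $\one-x$ and $L_1$.

Let $\mu_0$ and $\mu_1$ be the smallest entries of $A^Tx(k)$ and $A^T(\one-x(k))$. The definition of $T$ gives $\mu_0+\mu_1\ge0.9$. For $\sigma=0,1$,
\begin{equation}\label{Lrec}
L_\sigma(k+T)\le0.1L_\sigma(k)-\log\mu_\sigma\le1.1L_\sigma(k).
\end{equation}
Call $\sigma$ \emph{good} at time $k$ if $\mu_\sigma\ge e^{-1.2}$. In that case
\[
L_\sigma(k+T)\le0.1L_\sigma(k)+1.2.
\]
At least one index is good, since $\max_\sigma\mu_\sigma\ge0.45$. If $L_\sigma(k)\le1.5$, then \eqref{Lrec} and $L_\sigma(k+T)\ge\log2$ give $\mu_\sigma\le e^{0.15}/2<0.59$. Then $\mu_{1-\sigma}>0.31>e^{-1.2}$, so $1-\sigma$ is good.

It follows that if $L_0,L_1\le1.5$ at time $k$, then both indices are good and the same bounds hold at time $k+T$. Otherwise some good index $\sigma$ has $L_\sigma(k)>1.5$, so that $L_\sigma(k+T)\le0.9L_\sigma(k)$. By \eqref{Lrec}, the product $L_0L_1$ is then multiplied by at most $0.99$. This cannot go on forever, because $L_0L_1\ge(\log2)^2$. Applying this to each residue of $k$ modulo $T$, we find that for all large $k$
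\begin{equation}\label{box}
e^{-1.5}\le x_i(k)\le1-e^{-1.5}\quad\text{for all }i.
\end{equation}

Let $s(k)=\max_ix_i(k)-\min_ix_i(k)$. For one agent, write $\hat x=(\omega x+m)/(\omega+1)$. Since $\omega(x-\hat x)=\hat x-m$,
\[
x^+-\hat x=\frac{(1-x^b)(\hat x-m)+(x^b-(1-x)^b)(1-m)\hat x}{g_0+g_1}.
\]
Under \eqref{box} we have $1-x^b\le1.5b$, $(1-m)\hat x<\frac23$, and $g_0+g_1\ge e^{-1.5b}\ge0.925$. Moreover $t(1-t)>\frac16$ on the interval in \eqref{box}, so
\[
|x^b-(1-x)^b|\le b|\log r|\le6b\,|x-\tfrac12|.
\]
Both $|\hat x-m|$ and $|x-\frac12|$ are at most $s(k)$. Hence
\[
\|x(k+1)-Ax(k)\|_\infty\le\frac{5.5}{0.925}\beta s(k)\le6\beta s(k).
\]
A stochastic matrix $B$ multiplies the spread of a vector by at most $\tau(B)\le1$. Therefore $s(k+1)\le(1+12\beta)s(k)$, and
\begin{align*}
s(k+T)&\le\Big(0.1+\sum_{l=0}^{T-1}12\beta(1+12\beta)^l\Big)s(k)\\
&\le(e^{0.6}-0.9)s(k)\le0.93\,s(k).
\end{align*}
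So $x(k)\to\frac12\one$ exponentially. By Theorem~\ref{thm:main}, this happens only for a null set of initial states. The other two regions of attraction are open by Lemma~\ref{lm:side} and are exchanged by reflection, so each has measure $\frac12$.

For the converse, take the two-camp network with $\xi=0.9$, $\zeta=0.1$ and all $\omega_i=1$. As $b\to0$, we have $\varphi(x)=x-bx(1-x)\log r+O(b^2)$, and
\begin{align*}
\varphi'(\xi)&=1+b(0.8\log9-1)+O(b^2)>1,\\
p=p'&=\frac{0.09\log9}{0.8}\,b+O(b^2)>0.24b.
\end{align*}
By Lemma~\ref{lm:camp}, $x^*$ is locally exponentially stable. Label each agent by two bits, its camp and its position in the camp. A step of the chain $A=(I+P)/2$ selects the first bit with probability $p$, and the second otherwise, and resamples it uniformly. Once both bits have been selected, the state is uniform. Hence $\tau(A^t)\le p^t+(1-p)^t\le2e^{-pt}$ for $p\le\frac12$. So $T\le3/p+1$, and $bT\le13$ for small $b$. \hfill$\Box$

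{\it Proof of Theorem~\ref{thm:osc}:}
In both items the DeGroot matrix is irreducible with positive diagonal, so the DeGroot model converges.

1) We build a loop in which a chain of agents amplifies one frequency and a single agent limits the amplitude. This is the mechanism behind the describing function method for feedback oscillations \cite{Kh02}. That order-preserving maps can have stable cycles is known in general \cite{Ta92}.

Start with all self-weights equal to zero. Take a two-camp network with $\zeta=1-\xi$, where $\xi$ is so close to $1$ that $\varphi'(\xi)>1$, and place it at its stable equilibrium. Add $n\ge2$ new agents, labeled $1,\dots,n$, with bias $b$. For $j\ge2$, agent $j$ listens only to agent $j-1$. Agent $1$ gives weight $\frac12$ to agent $n$ and weight $\frac14$ to one member of each camp, so $m_1=\frac14+\frac12x_n$. By \eqref{logit}, the log-odds obey
\begin{equation}\label{ring}
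\begin{aligned}
y_1(k+1)&=by_1(k)+h(y_n(k)),\\
y_j(k+1)&=by_j(k)+y_{j-1}(k),\quad2\le j\le n,
\end{aligned}
\end{equation}
where $h(y)=\log\frac{1+3e^y}{3+e^y}$. The function $h$ is odd and increasing, tends to $\log3>1$ as $y\to\infty$, and satisfies
\[
0<h'(y)=\frac8{10+6\cosh y}\le3e^{-|y|}.
\]

Let $H$ be the three-dimensional space of real sequences with $u(k+3)=-u(k)$. The shift $(Su)(k)=u(k+1)$ has eigenvalues $-1$ and $e^{\pm\mathrm i\pi/3}$ on $H$. So $Q=(S-bI)^{-1}$ has eigenvalues $-1/(1+b)$ and $\Gamma e^{\pm\mathrm i\vartheta}$ for some real $\vartheta$, where
\[
\Gamma=(1-b+b^2)^{-1/2}>1.
\]
The spectral projection onto the complex pair is
\[
(\Pi u)(k)=u(k)-(-1)^k\,\frac{u(0)-u(1)+u(2)}3.
\]
Choose a sequence of integers $n\to\infty$ along which $e^{\mathrm in\vartheta}\to1$. Along it, $\Gamma^{-n}Q^n\to\Pi$.

Let $K$ be the compact convex set of $u\in H$ with $u(0),u(1),u(2)\in[1,\log3]$. For $u\in K$ and $k=0,1,2$,
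\[
(\Pi u)(k)\ge1-\frac{2\log3-1}3>0.6.
\]
So, for all large $n$ in the sequence, $(Q^nu)(k)\ge\Gamma^n/2$ for $u\in K$ and $k=0,1,2$. For such $n$, large enough that $h(\Gamma^n/2)\ge1$, the continuous map $u\mapsto h\circ(Q^nu)$ sends $K$ into itself. By Brouwer's theorem it has a fixed point $u$. Then $y_j=Q^ju$, $1\le j\le n$, solves \eqref{ring}. The signs of $y_n$ repeat the pattern $+,+,+,-,-,-$, so the minimal period is six. Also $|y_n(k)|\ge\Gamma^n/2$ for all $k$.

Along this orbit, the Jacobian of \eqref{ring} is nonnegative and at most $bI+C_n$. Here $C_n$ is a weighted cyclic permutation matrix with $n-1$ weights equal to $1$ and one weight equal to $\delta_n=3\exp(-\Gamma^n/2)$. We have
\[
\rho(bI+C_n)=b+\delta_n^{1/n}\longrightarrow b<1.
\]
Fix $n$ large enough that this spectral radius is below one. The camps do not listen to the new agents, so the Jacobian of the sixth iterate of the whole system is block triangular. Both diagonal blocks have spectral radius less than one.

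Near the orbit, the system depends smoothly on the state, the weights and the biases. By the implicit function theorem, the orbit persists under small changes of the parameters. It keeps its minimal period and its exponential stability. Adding a small positive number to every entry of $W$ proves item 1).

2) Let agent $j$ listen to agent $j-1$, with indices modulo four. By reflection symmetry, the set on which $x_{j+2}=1-x_j$ for all $j$ is invariant. Suppose that a trajectory in this set, not starting at $\frac12\bm1_4$, converges to $x^*$. Since $\omega>0$, the update is continuous on the closed cube, so $x^*$ is an equilibrium. If $x^*_{j-1}\in\{0,1\}$, then $x^*_j\in\{0,1\}$ by \eqref{phi}. Thus $x^*$ is a vertex or lies in $\Omega$.

If $x^*$ is a vertex, there is $j$ with $x^*_{j-1}=x^*_j=0$ and $x^*_{j+1}=1$. Then $x_j(k+1)/x_j(k)\to\omega/(\omega+1)<1$, so $\sum_kx_j(k)<\infty$. Since $b\ge1$,
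\[
\frac{r_{j+1}(k+1)}{r_{j+1}(k)}\le1+\frac{x_j(k)}\omega.
\]
So $r_{j+1}(k)$ is bounded, contrary to $x^*_{j+1}=1$.

If $x^*\in\Omega$, then \eqref{phi} gives $y^*_{j-1}=ay^*_j$. Hence $-y_j^*=y^*_{j-2}=a^2y_j^*$, and $x^*=\frac12\bm1_4$. In the coordinates $(x_1,x_2)$, the restricted map has at this point the Jacobian
\[
\begin{bmatrix}\lambda&-\partial_mf\\ \partial_mf&\lambda\end{bmatrix},
\qquad\lambda\ge1,\quad\partial_mf>0.
\]
This matrix multiplies all Euclidean lengths by a factor greater than one. So the trajectory can converge to $\frac12\bm1_4$ only by reaching it in finite time. But at any other point of the invariant set, some $j$ has $x_{j-1},x_j\ge\frac12$ with at least one inequality strict. Then $x_j^+>\frac12$. This contradiction completes the proof. \hfill$\Box$

\section{Numerical Illustration}\label{numerics}

The table lists the thresholds of Theorem~\ref{thm:main}, evaluated from their definitions and truncated to three decimals.
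\begin{center}
\begin{tabular}{c|ccccc}
$b$ & $\to0$ & $0.25$ & $0.5$ & $0.75$ & $0.9$\\ \hline
$\theta(b)$ & $0.782$ & $0.813$ & $0.853$ & $0.910$ & $0.957$\\
$\underline\theta(b)$ & $0.782$ & $0.782$ & $0.782$ & $0.842$ & $0.922$
\end{tabular}
\end{center}
For example, $\theta(\frac12)=(2+\sqrt2)/4$. With common bias $\frac12$, every asymptotically stable interior equilibrium of every strongly connected network has one opinion above $0.853$ and another below $0.147$.

\section{Conclusion}\label{conclusion}

On a strongly connected network with positive biases, almost every trajectory either reaches an extreme consensus or approaches fixed levels far from neutrality on both sides, and the universal level $\theta_0$ is optimal. The second case does not occur when the biases are small compared with the reciprocal of the mixing time. For weak bias it can take the form of a stable oscillation.

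Two questions are left open. The first is whether $\theta(b)$ can replace $\underline\theta(b)$ for agents with positive self-weight whose opinions do not converge. The second is whether almost every trajectory converges on every directed network with common bias $b=1$.

\end{document}
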